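# The Radon–Wasserstein Distance: Collapse in Low Dimensions and Rigidity in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hess-Childs, Slepčev and Xu introduced the Radon–Wasserstein metric tensor, whose gradient flows can be computed from one-dimensional projections. We ask which distance this tensor generates, and whether its gradient flows are steepest descents for that distance. When all weak solutions of the continuity equation are admitted, the distance is exactly $\sqrt d$ times the Wasserstein distance. When only flows of Lipschitz velocity fields are admitted, the answer depends on the dimension. For $d=2,3$ it is again $\sqrt d$ times the Wasserstein distance, and the three-dimensional proof rests on Nikodym sets. For $d\ge5$, convergence in the distance implies convergence in total variation, and the squared metric slope of the Kullback–Leibler divergence equals the dissipation rate of the Radon–Wasserstein flow. The case of Lipschitz flows in dimension four is left open.

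**MSC 2020:** 49Q22, 44A12, 58B20, 28A75.

## 1 Introduction

Many sampling methods are obtained by choosing a Riemannian geometry on probability measures and following the gradient of the Kullback–Leibler (KL) divergence. For Otto's geometry [O] this description is more than formal. The tensor generates the Wasserstein distance $\mathcal W$ [BB], and the Fokker–Planck equation can be recovered from the distance alone [JKO, AGS].

The Radon–Wasserstein (RW) geometry of [HSX] allows only velocities that are averages of one-dimensional motions, and it charges for each motion separately:
$$v(x)=\int_{\mathbb S^{d-1}}\theta\,u(\theta,\theta\cdot x)\,d\theta,\qquad \|u\|_\rho^2=\int_{\mathbb S^{d-1}}\int_{\mathbb R^d}u(\theta,\theta\cdot x)^2\,d\rho(x)\,d\theta .$$
It is observed in [HSX, §2.2] that this tensor has two regimes. At a discrete measure it is $d$ times Otto's tensor. At a positive continuous density it controls $(d-1)/2$ derivatives of the velocity. A short path between two densities might therefore gather the mass into tiny clumps, move the clumps at the discrete price, and spread them out again. Does this pay, and which regime does the distance see?

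We consider the distance $\mathcal W_R$ defined in [HSX] through weak solutions of the continuity equation, and a distance $\mathcal D$ between densities defined through Lipschitz flows. Our results are as follows.

| | $d=2,3$ | $d\ge5$ |
|---|---|---|
| $\mathcal W_R$ | $\sqrt d\,\mathcal W$ | $\sqrt d\,\mathcal W$ (also for $d=4$) |
| $\mathcal D$ | $\sqrt d\,\mathcal W$ | controls total variation |
| squared $\mathcal D$-slope of KL | $\frac1d\times$ relative Fisher information | dissipation rate of the RW flow |

Thus, in the high dimensions for which it was designed, the RW flow descends at the steepest rate allowed by a distance, provided that the distance is built from regular paths. In dimensions two and three, both distances lose all trace of the Radon transform.

The three-dimensional case is the least expected. There the tensor controls $\nabla\cdot v$ in $L^2_{\rm loc}$, which suggests that forming clumps has a fixed cost. However, after a small set has been emptied, almost all of the remaining mass lies on nearly empty planes. Compression normal to those planes is almost free.

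### 1.1 Outline

Section 2 defines the two distances and identifies $\mathcal W_R$ (Theorem 2.2). Section 3 states the results on $\mathcal D$: collapse (Theorem 3.1), rigidity (Theorem 3.2), and the slope of the KL divergence (Theorem 3.4). Section 4 proves collapse by showing that mass can be gathered into clumps at arbitrarily small cost. Section 5 derives rigidity and the slope formula from a bound on the Fisher information of projections. Appendix A contains the constructions used to move clumps.

### 1.2 Related work

The tensor, its value at discrete measures, and the inequality $\mathcal W\le\mathcal W_R$ are due to [HSX]. We know of no earlier upper bound for $\mathcal W_R$ at general measures, and of no stronger lower bound. The closest study is that of Park and Slepčev [PS] on the sliced Wasserstein distance. That distance also behaves differently near discrete and near smooth measures, and they examine the consequences for metric slopes. Other distances that penalize the complexity of velocities include the Stein distance [DNS] and the Barron transport distance [DB].

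Geodesic distances can degenerate in infinite dimensions, as shown by Michor and Mumford [MM] and, for Sobolev metrics on diffeomorphism groups, in [BBHM, JM]. Our scheme of squeezing, transporting and expanding resembles that of Jerrard and Maor [JM], and it also appears in control theory [RZ]. For the unweighted $\dot H^1$ metric such a scheme cannot succeed, because the induced distance on densities is the spherical Hellinger distance [KLMP]. Our three-dimensional construction exploits the weight in the RW tensor.

The use of plane waves adapted to a Kakeya-type set is in the spirit of Fefferman [F]. The path in Theorem 2.2 imitates the dyadic paths of branched transport [X]. The rigidity proof uses the square-root inequality of Lions and Villani [LV], and the principle that strict convexity turns weak convergence into strong convergence [V].

### 1.3 Notation

- Throughout, $d\ge2$, and $d\theta$ is the uniform probability measure on $\mathbb S^{d-1}$. We write $\nabla_\theta=\theta\cdot\nabla$.
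- $B(z,r)$ is an open ball, $B_r=B(0,r)$, and $|A|$ is Lebesgue measure.
- $Rf(\theta,p)=R^\theta f(p)$ is the integral of $f$ over the hyperplane $\{\theta\cdot x=p\}$.
- $T\#\mu$ is the pushforward. Weak convergence is tested against bounded continuous functions. Absolutely continuous measures are identified with their densities.
- $\mathcal P_2$ is the set of probability measures with finite second moment, and $\mathcal W$ is the quadratic Wasserstein distance.
- $\mathcal M$ is the set of densities in $\mathcal P_2$, with the topology of the norm $\|f\|_*=\int(1+|x|^2)|f|\,dx$. Recall that $\mathcal W(\mu,\nu)^2\le2\|\mu-\nu\|_*$.

## 2 Radon–Wasserstein distances

### 2.1 The metric tensor

For $u:\mathbb S^{d-1}\times\mathbb R\to\mathbb R$ and a finite measure $\rho$, let
$$Vu(x):=\int\theta\,u(\theta,\theta\cdot x)\,d\theta,\qquad\|u\|_\rho^2:=\iint u(\theta,\theta\cdot x)^2\,d\rho(x)\,d\theta .$$
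If $\rho$ is a density, then $\|u\|_\rho^2=\iint u^2R\rho\,dp\,d\theta$. The RW tensor is
$$g_\rho(v,v):=\inf\{\|u\|_\rho^2: Vu=v\ \ \rho\text{-a.e.}\}.$$
Since $\int(\theta\cdot e)^2d\theta=|e|^2/d$, the Cauchy–Schwarz inequality gives
$$d\,\|Vu\|_{L^2(\rho)}^2\le\|u\|_\rho^2.\tag{2.1}$$

Smooth gradients are admissible velocities by the Radon inversion formula.

**Lemma 2.1.** *For $\phi\in C_c^\infty(\mathbb R^d)$ there is $u^\phi$, linear in $\phi$, such that $Vu^\phi=\nabla\phi$ and $(1+|p|)|u^\phi|+|\partial_pu^\phi|\le C$. The constant depends only on bounds for the support and for finitely many derivatives of $\phi$. If $d=3$, then*
$$u^\phi=-\tfrac1{2\pi}\partial_p^3R\phi,\qquad\|u^\phi\|_{L^2(dp\,d\theta)}=c\,\|\Delta\phi\|_{L^2}.$$

*Proof.* Fourier inversion in polar coordinates shows that
$$u^\phi(\theta,p)=c_d\int_{\mathbb R}is|s|^{d-1}\hat\phi(s\theta)e^{isp}\,ds$$
satisfies $Vu^\phi=\nabla\phi$. One integration by parts gives the decay. The last two identities follow from $\widehat{R^\theta\phi}(s)=\hat\phi(s\theta)$ and Plancherel's theorem. ∎

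### 2.2 The distance along weak solutions

Following [HSX], let $\mathcal W_R(\mu,\nu)^2$ be the infimum of $\int_0^1g_{\rho_t}(v_t,v_t)\,dt$ over weakly continuous distributional solutions of $\partial_t\rho+\nabla\cdot(\rho v)=0$ that join $\mu$ to $\nu$.

**Theorem 2.2.** *For all $\mu,\nu\in\mathcal P_2$, we have $\mathcal W_R(\mu,\nu)=\sqrt d\,\mathcal W(\mu,\nu)$.*

*Proof.* The lower bound follows from (2.1) and the Benamou–Brenier formula.

If $\rho$ is supported on finitely many points $x_i$, their projections are distinct for almost every $\theta$. We can therefore set $u(\theta,\theta\cdot x_i)=d\,(\theta\cdot v(x_i))$, which gives $g_\rho(v,v)=d\|v\|^2_{L^2(\rho)}$.

For $j\ge1$, choose finitely supported $\mu_j,\nu_j$ within $\mathcal W$-distance $\eta2^{-j}$ of $\mu,\nu$. Join consecutive terms of
$$\dots,\mu_2,\mu_1,\nu_1,\nu_2,\dots$$
by Wasserstein geodesics. The resulting curve has length at most $\mathcal W(\mu,\nu)+4\eta$. Parametrized at constant speed, it joins $\mu$ to $\nu$ and is finitely supported for $0<t<1$. Its action is at most $d(\mathcal W(\mu,\nu)+4\eta)^2$. ∎

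In particular, the minimizing movement scheme for the KL divergence and $\mathcal W_R$ with step $\tau$ is the scheme of [JKO] for the Fokker–Planck equation with step $\tau/d$.

### 2.3 The distance along flows

The path above turns a density into atoms instantly. We now exclude this.

**Definition 2.3.** A *regular control* is a Borel function $u_t(\theta,p)$, defined for $t$ in some interval $[0,T]$, such that
$$\int_0^T\!\!\int\big(|u_t(\theta,0)|+\operatorname{Lip}u_t(\theta,\cdot)\big)\,d\theta\,dt<\infty .$$
It is a *bounded control* if $u$ and $\partial_pu$ are bounded. Let $X_t^u$ be the bi-Lipschitz flow of $Vu_t$, and let $X^u=X^u_T$. For a finite measure $\mu$, the *length* is
$$L(u,\mu):=\int_0^T\|u_t\|_{X_t^u\#\mu}\,dt .$$

Such flows preserve the topology of the support, so they cannot join arbitrary densities exactly. We therefore allow the endpoints to be approximated in the strong topology of $\mathcal M$.

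**Definition 2.4.** For $\mu,\nu\in\mathcal M$, let
$$\mathcal D(\mu,\nu):=\inf\Big\{\liminf_nL(u_n,\mu_n):\ u_n\text{ regular},\ \mu_n\to\mu\text{ and }X^{u_n}\#\mu_n\to\nu\text{ in }\mathcal M\Big\}.$$

Controls can be concatenated and reversed. The map $\mu\mapsto L(u,\mu)$ is increasing, concave, and homogeneous of degree $1/2$. By (2.1) and Minkowski's inequality,
$$\sqrt d\,\mathcal W(\mu,X_t^u\#\mu)\le L(u,\mu)\quad(\mu\in\mathcal P_2),\qquad\text{so}\qquad\sqrt d\,\mathcal W\le\mathcal D.\tag{2.2}$$
It follows that $\mathcal D$ is a distance with values in $[0,\infty]$. For the triangle inequality, concatenate two flows and transport the normalized minimum of the two approximations to the middle density.

For a bounded control let $S(u):=\int_0^T\sup|u_t|\,dt$. Then
$$|X_t^u(x)-x|\le S(u),\qquad|L(u,\mu)-L(u,\mu')|\le S(u)\,\|\mu-\mu'\|_{L^1}^{1/2}.\tag{2.3}$$

## 3 Main results

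### 3.1 Collapse in dimensions two and three

**Theorem 3.1.** *Let $d\in\{2,3\}$. Then $\mathcal D=\sqrt d\,\mathcal W$ on $\mathcal M$. More precisely, for all $\mu,\nu\in\mathcal M$ and $\eta>0$ there is a bounded control $u$ with*
$$L(u,\mu)\le\sqrt d\,\mathcal W(\mu,\nu)+\eta,\qquad\|X^u\#\mu-\nu\|_*\le\eta .$$

Note that this path starts exactly at $\mu$, and that all of its mass is charged in the length.

### 3.2 Rigidity in dimensions five and higher

**Theorem 3.2.** *Let $d\ge5$ and $\mu\in\mathcal M$. If $\mathcal D(\mu,\nu_n)\to0$, then $\|\nu_n-\mu\|_*\to0$. If moreover $\mu\in C^1$, then for each $r>0$ there is $C(\mu,r,d)$ such that*
$$\|\nu-\mu\|_{L^1(B_r)}^2\le C\,\mathcal D(\mu,\nu)\qquad\text{for all }\nu\in\mathcal M .$$

Hence every $\mu$ lies at positive $\mathcal D$-distance from the set of all densities carried by sets of sufficiently small volume. This set contains narrow mollifications of all particle configurations, and its $\mathcal W_R$-distance from $\mu$ is zero. So there is a Lavrentiev gap between regular and weak paths.

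**Remark 3.3.** The regularized geometry of [HSX, §2.3] uses the velocity $V(k*u)$ and the cost $\iint u^2(k*R\rho+\varepsilon)$. Suppose that $k\in H^1(\mathbb R)$ is an even probability density and $\varepsilon>0$. Finite action then makes $k*u$ a regular control, and $\|k*u\|_\rho^2\le\iint u^2\,(k*R\rho)$ by Jensen's inequality. The regularized distance therefore dominates $\mathcal D$, and Theorem 3.2 holds for it uniformly in $k$ and $\varepsilon$.

### 3.3 The slope of the KL divergence

Let $e^{-U}$ be a probability density with $\nabla U$ Lipschitz, and let $\mathcal F$ be the KL divergence with respect to it. For $\rho=e^{\phi-U}$, define
$$\mathcal I(\rho):=\int|\nabla\phi|^2d\rho,\qquad\mathcal I_R(\rho):=\iint\frac{|R^\theta(\rho\nabla_\theta\phi)|^2}{R^\theta\rho}\,dp\,d\theta .$$
The RW flow of [HSX] has the control $-R^\theta(\rho\nabla_\theta\phi)/R^\theta\rho$, so it dissipates $\mathcal F$ at the rate $\mathcal I_R$. A metric gradient flow dissipates at the rate $|\partial\mathcal F|^2$, where
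$$|\partial\mathcal F|(\rho):=\limsup_{\mathcal D(\rho,\nu)\to0}\frac{(\mathcal F(\rho)-\mathcal F(\nu))_+}{\mathcal D(\rho,\nu)}.$$

**Theorem 3.4.** *Let $\rho=e^{\phi-U}\in\mathcal M$ with $\nabla\phi$ Lipschitz. Then*
$$|\partial\mathcal F|^2(\rho)=\begin{cases}\mathcal I(\rho)/d,&d=2,3,\\ \mathcal I_R(\rho),&d\ge5.\end{cases}$$
*Moreover, $\mathcal I_R(\rho)<\mathcal I(\rho)/d$ unless $\nabla\phi(x)=\lambda x+e$ for some $\lambda\in\mathbb R$ and $e\in\mathbb R^d$.*

## 4 Condensation in low dimensions

In this section we prove Theorem 3.1. The main step is to show that mass can be gathered into balls of small total radius at small cost.

### 4.1 The cost of condensation

**Definition 4.1.** For a finite measure $\mu$, let
$$\mathfrak c(\mu):=\inf\Big\{L(u,\mu)+\sum_jr_j+(X^u\#\mu)\Big(\mathbb R^d\setminus\bigcup_jB(z_j,r_j)\Big)\Big\},$$
where the infimum is over bounded controls and finite families of balls.

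**Lemma 4.2.**

1. *$\mathfrak c$ is increasing and $\mathfrak c(\mu)\le\mu(\mathbb R^d)$. For bounded controls, $\mathfrak c(\mu)\le L(u,\mu)+\mathfrak c(X^u\#\mu)$.*
2. *$\mathfrak c$ is upper semicontinuous under weak convergence.*
3. *$\mathfrak c(\mu)\le\mathfrak c(\mu*\zeta)$ for every probability density $\zeta$.*
4. *$\mathfrak c(\mu+\alpha)=\mathfrak c(\mu)$ if $\mu$ is absolutely continuous and $\alpha$ is finitely supported.*

*Proof.* Item 1 is immediate. For a fixed control and fixed balls, the expression in Definition 4.1 is weakly upper semicontinuous in $\mu$, which gives item 2. By Jensen's inequality, its value at $\mu*\zeta$ is at least the $\zeta$-average of its values at the translates of $\mu$. Since $\mathfrak c$ is translation invariant, item 3 follows.

For item 4, fix a control $u$ and balls for $\mu$. Let $y_1,\dots,y_m$ be the atoms of $\alpha$, and set
$$u^\ell_t(\theta,p):=u_t(\theta,p)\prod_j\min\{1,|p-\theta\cdot y_j|/\ell\}.$$
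This bounded control fixes the atoms, and they contribute nothing to its length. As $\ell\to0$, we have $Vu_t^\ell\to Vu_t$ locally uniformly away from the atoms, uniformly in $t$.

The points whose $u$-trajectories meet an atom form the Lipschitz curves $t\mapsto(X_t^u)^{-1}(y_j)$, which are Lebesgue null. By Grönwall's inequality, $X_t^{u^\ell}(x)\to X_t^u(x)$ uniformly in $t$ for $\mu$-almost every $x$. Since $|u^\ell|\le|u|$, we obtain $\limsup_{\ell\to0} L(u^\ell,\mu+\alpha)\le L(u,\mu)$. The mass of $\mu$ that ends outside the open balls does not increase in the limit. Adding arbitrarily small balls around the atoms finishes the proof. ∎

### 4.2 Random contractions

Let $\psi\in C_c^\infty(\Omega)$ equal $-|x|^2/2$ near a set $P$, where $\Omega$ is convex and contains $0$. Define
$$w_t^{z,r}(\theta,p):=re^{-t}\,u^\psi\Big(\theta,\frac{p-\theta\cdot z}{re^{-t}}\Big).\tag{4.1}$$
Its velocity is $re^{-t}\nabla\psi\big((x-z)/(re^{-t})\big)$, which vanishes outside $z+re^{-t}\Omega$. Its flow moves each $x\in z+rP$ along $z+e^{-t}(x-z)$.

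We apply many such contractions at once. Their velocities have disjoint supports, but their controls do not. Random coefficients of mean zero remove the resulting cross terms.

**Lemma 4.3.** *Let $\mu$ be absolutely continuous with mass at most one, let $A$ be bounded and open, and let $\kappa\in(0,1)$. Then*
$$\mathfrak c(\mu)\le\mathfrak c(\mu1_{A^c}+\kappa\mu1_A)+\begin{cases}0,&d=2,\\ C_\kappa|A|^{1/3},&d=3,\end{cases}$$
*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* In (4.1), take $\Omega=(-\frac12,\frac12)^d$, and let $P$ be the concentric cube of volume $1-\kappa/2$. Let $Q_i=z_i+r\Omega$, with $z_i\in r\mathbb Z^d$, be the grid cubes contained in $A$. Let $\xi_i$ be independent random variables equal to $1$ with probability $1-\kappa/2$, and to $1-2/\kappa$ otherwise. Then $\mathbb E\xi_i=0$. Set
$$u_t:=\sum_i\xi_iw_t^{z_i,r},\qquad t\ge0,$$
and write $X_t$ for its flow.

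*The length.* The flow preserves each $Q_i$ and fixes all other points. For $x\in Q_k$, the position $X_t(x)$ depends only on $\xi_k$. If $i\ne j$, then one of $i,j$ differs from $k$, so the corresponding cross term has mean zero. Thus, for every $x$,
$$\mathbb E\int u_t(\theta,\theta\cdot X_t(x))^2d\theta=\sum_i\mathbb E\Big[\xi_i^2\int w_t^{z_i,r}(\theta,\theta\cdot X_t(x))^2d\theta\Big].$$
The decay in Lemma 2.1 gives $\int u^\psi(\theta,\theta\cdot y)^2d\theta\le C/(1+|y|)$. Since $|X_t(x)-x|\le\sqrt d\,r$, the right side is at most
$$C_\kappa e^{-2t}\sum_i\frac{r^3}{r+|x-z_i|}\le C_\kappa e^{-2t}r^{3-d}\int_A\frac{dz}{|x-z|}\le C_\kappa e^{-2t}r^{3-d}|A|^{1-1/d}.$$
The last step compares $A$ with the ball of equal volume centered at $x$. Integrate in $x$ and apply Jensen's and Markov's inequalities. With probability at least $1/2$,
$$\int_0^\infty\|u_t\|_{X_t\#\mu}\,dt\le\ell_r:=C_\kappa r^{(3-d)/2}|A|^{(d-1)/(2d)}.\tag{4.2}$$

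*The limit $t\to\infty$.* The velocity is supported in nested cubes that shrink to the points $z_i$. Hence each trajectory either converges to some $z_i$ or is eventually constant. So $X_\infty:=\lim X_t$ exists, and $X_\infty\#\mu$ is absolutely continuous away from the $z_i$. The set $G_r:=\bigcup_{\xi_i=1}(z_i+rP)$ is sent to the $z_i$. Whenever (4.2) holds, items 1, 2 and 4 of Lemma 4.2 give
$$\mathfrak c(\mu)\le\ell_r+\mathfrak c(X_\infty\#\mu)\le\ell_r+\mathfrak c\big(X_\infty\#(\mu1_{G_r^c})\big).\tag{4.3}$$

*The limit $r\to0$.* For $f\in L^1$, the mean of $\int_{G_r}f$ tends to $(1-\kappa/2)^2\int_Af$. Its variance is at most $\|f\|_{L^1}\max_i\int_{Q_i}|f|$, which tends to zero. Using a countable family of test functions, we can choose $r\to0$ and realizations satisfying (4.2) such that, weakly,
$$\mu1_{G_r^c}\to\mu-(1-\kappa/2)^2\mu1_A\le\mu1_{A^c}+\kappa\mu1_A.$$
Since $|X_\infty(x)-x|\le\sqrt d\,r$, the last measure in (4.3) has the same limit. Upper semicontinuity and monotonicity of $\mathfrak c$ conclude the proof. ∎

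### 4.3 Compression across empty planes

In dimension three, Lemma 4.3 is cheap only on sets of small volume. To go further we use the following theorem of Nikodym [N]; see also [D].

> There is a subset $\mathcal N$ of the unit square, of measure one, such that through every $x\in\mathcal N$ there is a line that meets $\mathcal N$ only at $x$.

Take a product with an interval and use inner regularity. It follows that every open cube $Q\subset\mathbb R^3$ contains compact sets $K$, with $|Q\setminus K|$ arbitrarily small, such that
$$\text{each }x\in K\text{ lies on a plane that meets }K\text{ in a set of area zero.}\tag{4.4}$$

**Proposition 4.4.** *If $d\in\{2,3\}$, then $\mathfrak c(\mu)=0$ for every probability measure $\mu$.*

*Proof.* By item 3 of Lemma 4.2, we may assume that $\mu=\mu_0*\zeta$ with $\zeta\in C_c^\infty$. If $d=2$, Lemma 4.3 gives $\mathfrak c(\mu)\le\mu(A^c)+\kappa$ for all $A$ and $\kappa$, which suffices.

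Let $d=3$. Since $R^\theta(\mu_0*\zeta)$ is a mixture of translates of $R^\theta\zeta$, there is $M$ with $\mu\le M$ and $R\mu\le M$. The same observation, applied to the tail of $\mu_0$, shows that $\sup R(\mu1_{Q^c})\to0$ as the cube $Q$ increases to $\mathbb R^3$.

Fix $\eta\in(0,1)$ and an open cube $Q_0$ with $\mu(Q_0^c)<\eta$. Choose $\delta\in(0,1)$ so that
$$M\delta|Q_0|<\eta,\qquad C_\eta(\delta|Q_0|)^{1/3}<\eta,$$
where $C_\eta$ is the constant of Lemma 4.3. Choose $T$ so that the time-$T$ flow of $\dot y=-\sin y$ maps $[-\pi+\delta,\pi-\delta]$ into $(-\delta,\delta)$. Below, $C'$ denotes constants that depend only on $M$, $Q_0$ and $T$. We take $\kappa\in(0,1)$ small in terms of these quantities and $\eta$.

*Step 1: thinning the complement of a Nikodym set.* Choose an open cube $Q\supset Q_0$ with $R(\mu1_{Q^c})\le\kappa$. Choose a compact $K\subset Q$ satisfying (4.4), with $M|Q\setminus K|<\eta$ and $C_\kappa|Q\setminus K|^{1/3}<\eta$. Lemma 4.3 gives
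$$\mathfrak c(\mu)\le\eta+\mathfrak c(\mu'),\qquad\mu':=\mu1_{K\cup Q^c}+\kappa\mu1_{Q\setminus K}.\tag{4.5}$$

*Step 2: the plane waves.* Let $K^s$ be the closed $s$-neighborhood of $K$. For $x\in K$, let $\theta_x$ be a unit normal to the plane in (4.4). There is $s_x>0$ such that
$$R1_{K^{s_x}}\le\kappa\quad\text{on}\quad\mathcal U_x:=\{(\theta,p):\min_\pm|\theta\pm\theta_x|<s_x,\ |p-\theta\cdot x|<s_x\}.\tag{4.6}$$
Indeed, planes converging to the given plane are its images under rigid motions $O_n\to\mathrm{id}$. If $s_n\to0$, then $\limsup_n1_{K^{s_n}}(O_ny)\le1_K(y)$, because $K$ is compact. The areas of the sections therefore tend to zero by dominated convergence.

By Vitali's covering theorem there are finitely many disjoint balls $B^i=B(x_i,r_i)\subset Q_0$, with $x_i\in K$ and $r_i<s_{x_i}$, and closed balls $E^i\subset B^i$, such that
$$M\Big|Q_0\setminus\bigcup_iE^i\Big|<2\eta .$$
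Write $\theta_i=\theta_{x_i}$ and $\mathcal U=\bigcup_i\mathcal U_{x_i}$. Choose $\chi_i\in C_c^\infty(B^i;[0,1])$ equal to one near $E^i$, and define
$$\phi_N(x):=N^{-2}\sum_i\chi_i(x)\cos(N\theta_i\cdot x).$$
Apply the control $u_N:=u^{\phi_N}$ for time $T$, and let $\rho_t:=X_t^{u_N}\#\mu'$.

*Step 3: the length.* For large $N$ we have $|\nabla\phi_N|\le2/N$ and $|\Delta\phi_N|\le2$. The flow preserves $Q_0$ and is the identity outside it. Hence
$$\rho_t\le e^{2T}M\big(1_{K^{2T/N}}+\kappa1_{Q_0}\big)+\kappa\mu+\mu1_{Q^c}.$$
By (4.6), $R\rho_t\le C'\kappa$ almost everywhere on $\mathcal U$ when $N$ is large. Lemma 2.1 gives $\|u_N\|_{L^2}\le C'$.

Outside $\mathcal U$, the control $u_N$ tends to zero uniformly. To see this, note that its $i$-th term is a constant times the integral of
$$N^{-2}\nabla_\theta^3\big(\chi_i\cos(N\theta_i\cdot x)\big)$$
over the plane $\{\theta\cdot x=p\}$. If $(\theta,p)\notin\mathcal U_{x_i}$, there are two possibilities. Either the plane misses $B^i$, and the integral vanishes. Or the component of $\theta_i$ tangent to the plane is bounded away from zero, and two integrations by parts along the plane give $O(1/N)$.

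Therefore, uniformly in $t$,
$$\|u_N\|_{\rho_t}^2\le C'\kappa\|u_N\|_{L^2}^2+\sup_{\mathcal U^c}u_N^2\le C'\kappa+o(1).$$
Since $C'$ does not depend on $\kappa$, our choice of $\kappa$ gives $L(u_N,\mu')<\eta$ for large $N$.

*Step 4: conclusion.* Near $E^i$, the quantity $y=N\theta_i\cdot x$ evolves by $\dot y=-\sin y$. For large $N$, trajectories starting in $E^i$ stay in this region. The flow thus maps
$$G_N:=\bigcup_i\{x\in E^i:\operatorname{dist}(N\theta_i\cdot x,2\pi\mathbb Z)\le\pi-\delta\}$$
into the open set
$$A_N:=\bigcup_i\{x\in B^i:\operatorname{dist}(N\theta_i\cdot x,2\pi\mathbb Z)<\delta\}.$$
For large $N$, both $A_N$ and $(\bigcup_iE^i)\setminus G_N$ have volume at most $\delta|Q_0|$. Hence $\rho_T(A_N^c)\le\mu(G_N^c)\le4\eta$. Lemma 4.3, applied to $A_N$ with parameter $\eta$, gives $\mathfrak c(\rho_T)\le6\eta$. Combining this with (4.5) and Step 3, we find $\mathfrak c(\mu)\le8\eta$. ∎

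### 4.4 From condensation to transport

Condensed densities can be moved at the discrete price. The following statement holds in every dimension and is proved in Appendix A.

**Lemma 4.5.** *Let $\alpha,\beta\in\mathcal M$ vanish outside $B_\Lambda$, where $\Lambda\ge1$. Suppose that each is carried by finitely many balls whose radii sum to at most $\eta\le1$. For every $\delta>0$ there is a bounded control $w$ with*
$$S(w)\le C\Lambda,\qquad L(w,\alpha)\le\sqrt d\,\mathcal W(\alpha,\beta)+C\eta,\qquad\|X^w\#\alpha-\beta\|_{L^1}\le\delta,$$
*where $C$ depends only on $d$.*

*Proof of Theorem 3.1.* Proposition 4.4 provides bounded controls $u_m$, and finite unions of balls $G_m$ of total radius $\eta_m\to0$, such that
$$L(u_m,\mu)\to0,\qquad\mu_m(G_m^c)\to0,\qquad\text{where }\mu_m:=X^{u_m}\#\mu .$$
By (2.2), $\mathcal W(\mu_m,\mu)\to0$, so the $\mu_m$ have uniformly integrable second moments. Choose $\Lambda_m\to\infty$ with $\Lambda_m^2\mu_m(G_m^c)\to0$. Let $\alpha_m$ be the normalized restriction of $\mu_m$ to $G_m\cap B_{\Lambda_m}$. Uniform integrability gives
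$$\Lambda_m^2\|\alpha_m-\mu_m\|_{L^1}+\|\alpha_m-\mu_m\|_*\to0,\tag{4.7}$$
and in particular $\mathcal W(\alpha_m,\mu)\to0$. Construct $u_n',\eta_n',\nu_n,\beta_n$ from $\nu$ in the same way. Then $\beta_n\le(1+o(1))\nu_n$.

Fix a large $n$. For large $m$, let $w_m$ be the control of Lemma 4.5 for $\alpha_m$ and $\beta_n$, with $\Lambda=\Lambda_m$ and $\delta=\Lambda_m^{-3}$. Its flow moves points by at most $C\Lambda_m$. By (2.3) and (4.7), as $m\to\infty$,
$$\|X^{w_m}\#\mu_m-\beta_n\|_*\to0,\qquad\limsup_mL(w_m,\mu_m)\le\sqrt d\,\mathcal W(\mu,\beta_n)+C\eta_n'.$$

Concatenate $u_m$, $w_m$ and the reversal of $u_n'$. The last control does not depend on $m$. So the final density converges in $\mathcal M$ to $\tilde\nu_n:=(X^{u_n'})^{-1}\#\beta_n$, and the upper limit of the total length is at most
$$\sqrt d\,\mathcal W(\mu,\beta_n)+C\eta_n'+L(u_n',\tilde\nu_n).$$
Finally, $\tilde\nu_n$ is a probability density bounded by $(1+o(1))\nu$. Thus $\tilde\nu_n\to\nu$ in $\mathcal M$ and $L(u_n',\tilde\nu_n)\to0$. Taking $n$ and then $m$ large gives the required control. The lower bound on $\mathcal D$ is (2.2). ∎

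## 5 Rigidity in high dimensions

### 5.1 Fisher information of projections

The next lemma requires no smoothness and no lower bound. This is what prevents nearly empty hyperplanes from being exploited.

**Lemma 5.1.** *Let $d\ge5$, and let $0\le f\in L^2(\mathbb R^d)$ vanish outside $B_r$. Then, with the convention $0/0=0$,*
$$\iint\frac{|\partial_pRf|^2}{Rf}\,dp\,d\theta\le C(d,r)\,\|f\|_{L^2}.$$

*Proof.* By Plancherel's theorem and $d\ge5$,
$$\int\|\partial_p^2R^\theta f\|_{L^2}^2\,d\theta=c_d\int|\xi|^{5-d}|\hat f(\xi)|^2d\xi\le C\big(\|f\|_{L^1}^2+\|f\|_{L^2}^2\big)\le C\|f\|_{L^2}^2 .$$
So for almost every $\theta$, the function $h=R^\theta f\ge0$ lies in $H^2(\mathbb R)$ and is supported in $[-r,r]$. In particular, $h'=0$ wherever $h=0$.

We now use the inequality of [LV], whose proof in this case is short. For $\delta>0$, integration by parts gives
$$\int\frac{h'^4}{(h+\delta)^2}=3\int\frac{h'^2h''}{h+\delta}\le3\Big(\int\frac{h'^4}{(h+\delta)^2}\Big)^{1/2}\|h''\|_{L^2}.$$
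Letting $\delta\to0$, we obtain $\|h'^2/h\|_{L^2}\le3\|h''\|_{L^2}$. Hence $\int h'^2/h\le3\sqrt{2r}\,\|h''\|_{L^2}$, and it remains to integrate in $\theta$. ∎

**Lemma 5.2.** *Let $d\ge5$, let $\rho$ be a density, and suppose that $|u(\theta,0)|+\operatorname{Lip}u(\theta,\cdot)$ is integrable in $\theta$. Then*
$$\int_{B_r}|\nabla\cdot Vu|\,\min\{\rho,1\}\,dx\le C(d,r)\,\|u\|_\rho .$$

*Proof.* Let $f$ be the restriction of $\min\{\rho,1\}$ to the part of $B_r$ where $\nabla\cdot Vu$ has a given sign. We have $\nabla\cdot Vu(x)=\int\partial_pu(\theta,\theta\cdot x)\,d\theta$ almost everywhere. Fubini's theorem and integration by parts in $p$ give
$$\Big|\int f\,\nabla\cdot Vu\Big|=\Big|\iint u\,\partial_pRf\Big|\le\Big(\iint\frac{|\partial_pRf|^2}{Rf}\Big)^{1/2}\Big(\iint u^2Rf\Big)^{1/2}.$$
Apply Lemma 5.1, use $Rf\le R\rho$, and add the estimates for the two signs. ∎

### 5.2 Control of total variation

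**Proposition 5.3.** *Let $d\ge5$. Suppose that $\mu_n\to\mu$ in $\mathcal M$, and that $u_n$ are regular controls with $L(u_n,\mu_n)\to0$. Then $\sup_t\|X_t^{u_n}\#\mu_n-\mu\|_*\to0$.*

*Proof.* Consider a regular control $u$, and write $v=Vu$ and $\rho_t=X_t^u\#\rho_0$. Let $b(s)=s/(1+s)$, so that $b-sb'=b^2\le\min\{s,1\}$. For $\psi\in C_c^1$, a change of variables gives
$$\int\psi\,b(\rho_t)=\int\psi(X^u_t)\,b(\rho_0/J_t)\,J_t,\qquad J_t=\det\nabla X_t^u .$$
By Liouville's formula this is absolutely continuous in $t$, and
$$\frac d{dt}\int\psi\,b(\rho_t)=\int b(\rho_t)\nabla\psi\cdot v_t+\int\psi\,b(\rho_t)^2\,\nabla\cdot v_t .$$
By (2.1) and Lemma 5.2, the right side is bounded in absolute value by $C(\psi,d)\|u_t\|_{\rho_t}$. The same bound holds for $\frac d{dt}\int\psi\rho_t$, by (2.1) alone.

Fix $r>0$, a function $\chi\in C_c^1$ with $\chi\ge1_{B_r}$, and a function $a\in C^1(\mathbb R^d)$. Define
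$$\Psi(\rho):=\int\chi\,\frac{(\rho-a)^2}{1+\rho}=\int\chi\,\big(a^2+\rho-(1+a)^2b(\rho)\big).$$
The second expression shows that $\Psi$ is continuous on $\mathcal M$ and that
$$|\Psi(\rho_t)-\Psi(\rho_0)|\le C(a,\chi,d)\,L(u,\rho_0).\tag{5.1}$$
The first expression and the Cauchy–Schwarz inequality give
$$\|\rho-a\|_{L^1(B_r)}^2\le(1+|B_r|)\,\Psi(\rho).\tag{5.2}$$

Let $\sigma_n=X_{t_n}^{u_n}\#\mu_n$ for arbitrary times $t_n$. By (5.1) and (5.2),
$$\limsup_n\|\sigma_n-\mu\|_{L^1(B_r)}\le2\sqrt{(1+|B_r|)\Psi(\mu)}.$$
The function $\mu$ belongs to $L^2(\chi(1+\mu)^{-1}dx)$, in which $C^1$ functions are dense. So $a$ can be chosen to make $\Psi(\mu)$ arbitrarily small, and $\sigma_n\to\mu$ in $L^1_{\rm loc}$. The second moments converge by (2.2). Scheffé's lemma now gives $\|\sigma_n-\mu\|_*\to0$. ∎

*Proof of Theorem 3.2.* The first claim follows from Proposition 5.3 by a diagonal choice of paths. For the second, take $a=\mu$, so that $\Psi(\mu)=0$. Then (5.1) and the continuity of $\Psi$ give $\Psi(\nu)\le C\mathcal D(\mu,\nu)$, and (5.2) concludes the proof. ∎

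### 5.3 Computation of the slope

*Proof of Theorem 3.4.* We use two facts. First, $\mathcal F(\nu)=\mathrm{KL}(\nu|\rho)+\int\phi\,d\nu$, so
$$\mathcal F(\rho)-\mathcal F(\nu)\le\int\phi\,d(\rho-\nu).\tag{5.3}$$
Second, suppose that $\rho_t$ is the image of $\rho$ under the flow of a smooth bounded field $v$ with bounded derivatives. A change of variables and an integration by parts give
$$\frac d{dt}\Big|_{t=0}\mathcal F(\rho_t)=\int(\nabla U\cdot v-\nabla\cdot v)\,d\rho=\int\nabla\phi\cdot v\,d\rho.\tag{5.4}$$

*The case $d=2,3$.* Here $\mathcal D=\sqrt d\,\mathcal W$. Taylor's formula along an optimal coupling bounds the right side of (5.3) by $\mathcal I(\rho)^{1/2}\mathcal W(\rho,\nu)+C\mathcal W(\rho,\nu)^2$. Conversely, in (5.4) we have $\mathcal W(\rho,\rho_t)\le t\|v\|_{L^2(\rho)}+o(t)$, and we can let $v\to-\nabla\phi$ in $L^2(\rho)$. Hence $|\partial\mathcal F|^2(\rho)=\mathcal I(\rho)/d$.

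*The case $d\ge5$.* Keeping $\phi$ fixed, define for $\sigma\in\mathcal M$
$$q_\sigma:=\frac{R^\theta(\sigma\nabla_\theta\phi)}{R^\theta\sigma},\qquad H(\sigma):=\|q_\sigma\|_\sigma^2 .$$
Then $H(\rho)=\mathcal I_R(\rho)$, and
$$\int\nabla\phi\cdot Vu\,d\sigma=\iint u\,q_\sigma\,R\sigma\,dp\,d\theta.\tag{5.5}$$
For the lower bound, take $v=Vu$ in (5.4), with $u\in C_c^\infty(\mathbb S^{d-1}\times\mathbb R)$. Then $\mathcal D(\rho,\rho_t)\le t\|u\|_\rho+o(t)$. Letting $u\to-q_\rho$ in $L^2(R\rho)$ gives $|\partial\mathcal F|^2(\rho)\ge H(\rho)$.

For the upper bound, we first check that $H$ is continuous on $\mathcal M$. If $\sigma_n\to\sigma$, then the Radon transforms of $\sigma_n$, $\sigma_n\nabla_\theta\phi$ and $\sigma_n|\nabla\phi|^2$ converge in $L^1(dp\,d\theta)$, and almost everywhere along subsequences. Moreover,
$$q_{\sigma_n}^2R\sigma_n\le R(\sigma_n|\nabla\phi|^2),$$
and the limit of the right side vanishes where $R\sigma=0$. The generalized dominated convergence theorem gives $H(\sigma_n)\to H(\sigma)$.

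Now let $0<D_n:=\mathcal D(\rho,\nu_n)\to0$. Choose regular paths $\rho_t^n$ of length at most $(1+1/n)D_n$, whose endpoints are within $D_n/n$ of $\rho$ and $\nu_n$ in $\|\cdot\|_*$. By (5.3) and (5.5),
$$\mathcal F(\rho)-\mathcal F(\nu_n)\le(1+1/n)D_n\sup_tH(\rho_t^n)^{1/2}+CD_n/n .$$
Proposition 5.3 shows that the supremum tends to $H(\rho)^{1/2}$, as required.

*The strict inequality.* If $Y$ has law $\rho$, then $q_\rho(\theta,\theta\cdot Y)=\mathbb E[\nabla_\theta\phi(Y)\mid\theta\cdot Y]$. Thus $\mathcal I_R\le\mathcal I/d$. Equality forces $\nabla_\theta\phi$ to be a function of $\theta\cdot x$ for almost every $\theta$, and then for every $\theta$ by continuity. Every direction is then an eigenvector of $D^2\phi$, so $D^2\phi=\lambda(x)I$. Since $\lambda=\partial_i^2\phi$ depends only on $x_i$ for each $i$, it is constant. ∎

**Remark 5.4 (dimension four).** We do not determine $\mathcal D$ for $d=4$. The dimension enters this section only through the bound
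$$\sup_{0\le f\le1_{B_1}}\iint\frac{|\partial_pRf|^2}{Rf}\,dp\,d\theta<\infty .$$
This holds for $d\ge5$ by Lemma 5.1, and it fails for $d=2,3$, already for $f=1_{B_1}$. If it holds for $d=4$, then Theorem 3.2 and the second case of Theorem 3.4 extend to that dimension with the same proofs.

## Appendix A. Steering condensed densities

We first show that mass can be rearranged inside a ball at a cost that does not depend on its shape.

**Lemma A.1.** *Let $\alpha,\beta\ge0$ be integrable functions of equal mass that vanish outside $B(z,s)$, and let $\delta>0$. There is a bounded control $u$, whose velocity vanishes outside $B(z,2s)$, such that $S(u)\le C(d)s$ and $\|X^u\#\alpha-\beta\|_{L^1}\le\delta$.*

*Proof.* By scaling, assume that $z=0$, $s=1$, and the mass is one.

Approximate $\alpha$ by a density that is constant on finitely many nonoverlapping axis-parallel cubes in $B_1$, with masses $m_a$. Divide the $a$-th cube into $\lfloor(nm_a)^{1/d}\rfloor^d$ equal cubes, shrink them slightly, and give each the uniform mass $1/n$. For large $n$ this approximates $\alpha$ in $L^1$ using $n-o(n)$ disjoint closed cubes. Do the same for $\beta$. Discard $o(n)$ cubes so that the two families have the same size. We can arrange that each approximation has error at most $\delta/2$.

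The first family can be moved to the second inside $B_1$ while the cubes stay disjoint. Shrink them, move their centers along a smooth path of configurations of distinct points, and expand them again. Such a path exists because $d\ge2$. On each cube the velocity is a translation plus a dilation, hence a gradient. Cut off the potentials to disjoint neighborhoods in $B_1$ and apply Lemma 2.1. This gives a bounded control $u^0$ whose flow preserves $B_1$ and has the required accuracy.

It remains to reduce the cost. Use (4.1), with $P=B_1$ and $\Omega=B_2$, to contract $B_1$ homothetically onto $B_\lambda$. This has $S\le C$ uniformly in $\lambda$. Then apply $\lambda u_t^0(\theta,p/\lambda)$, and reverse the contraction. The resulting map agrees with $X^{u^0}$ on $B_1$, and $S\le2C+\lambda S(u^0)$. Take $\lambda$ small. ∎

*Proof of Lemma 4.5.* *Step 1: shrinking the balls.* For a ball $B(z,r)$, consider
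$$u_t(\theta,p)=-d\,\max\{-re^{-t},\min\{re^{-t},\,p-\theta\cdot z\}\},\qquad0\le t\le T .$$
Then $S(u)\le rd$, and $Vu_t(x)=-(x-z)$ on $B(z,re^{-t})$. Since $u_t$ is nonincreasing in $p$, we have $(Vu_t(x)-Vu_t(y))\cdot(x-y)\le0$, so the flow is $1$-Lipschitz.

Apply these controls one after another to the balls carrying $\alpha$, each time at the current position of the center. Each ball is mapped into a ball whose radius is smaller by the factor $e^{-T}$, and the total $S$ is at most $\eta d$. Along a sequence $T\to\infty$ the final centers converge. The images $\alpha_T$ therefore concentrate on a measure $\bar\alpha=\sum a_i\delta_{x_i}$, with distinct $x_i$ and $\mathcal W(\bar\alpha,\alpha)\le C\eta$. Construct $\beta_T$ and $\bar\beta=\sum b_j\delta_{y_j}$ in the same way.

Choose $s$ so that the balls $B(x_i,2s)$ are disjoint, the balls $B(y_j,2s)$ are disjoint, and $s$ times the total number of atoms is at most $\eta$. Then fix $T$ so large that $\alpha_T(B(x_i,s))=a_i$ and $\beta_T(B(y_j,s))=b_j$.

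*Step 2: moving particles.* Let $m_k$, with $k=(i,j)$, be the weights of an optimal coupling of $\bar\alpha$ and $\bar\beta$. Choose $x_k'\in B(x_i,s)$ and $y_k'\in B(y_j,s)$, and set $e_k=y_k'-x_k'$. A collision of the trajectories $x_k'+te_k$ and $x_l'+te_l$ requires $x_k'-x_l'$ and $y_k'-y_l'$ to be linearly dependent. Since $d\ge2$, a generic choice has no collisions.

For a configuration $z=(z_k)$, put $h_k=(1-|p-\theta\cdot z_k|/\lambda)_+$ and
$$w(\theta,p;z):=d\,\frac{\sum_kh_k\,(\theta\cdot e_k)}{\max\{1,\sum_kh_k\}}.$$
Solve the Lipschitz system $\dot z_k=Vw(\cdot;z)(z_k)$, $z_k(0)=x_k'$, on $[0,1]$. Then $w_t:=w(\cdot;z(t))$ is a bounded control with $S(w)\le C\Lambda$.

As long as the $z_k$ stay separated by a fixed amount, $w_t(\theta,\theta\cdot z_k)=d\,(\theta\cdot e_k)$ outside a set of directions of measure $O(\lambda)$. Hence $\dot z_k=e_k+O(\lambda)$, and for small $\lambda$ the separation persists up to time one. For small $\lambda$ we thus have $z_k(1)\in B(y_j,s)$ and
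$$L\Big(w,\sum_km_k\delta_{x_k'}\Big)^2\le d\sum_km_k|e_k|^2+O(\lambda)\le\big(\sqrt d\,\mathcal W(\alpha,\beta)+C\eta\big)^2 .$$

Let $\alpha'$ be obtained by spreading each atom $m_k\delta_{x_k'}$ uniformly over a sufficiently small ball. By continuity, $L(w,\alpha')$ obeys the same bound with a larger $C$. Moreover, $\alpha'(B(x_i,s))=a_i$ and $(X^w\#\alpha')(B(y_j,s))=b_j$.

*Step 3: concatenation.* Perform the following five stages.

1. Shrink $\alpha$ to $\alpha_T$.
2. Use Lemma A.1 in each $B(x_i,s)$ to bring $\alpha_T$ close to $\alpha'$.
3. Apply $w$.
4. Use Lemma A.1 in each $B(y_j,s)$ to bring $X^w\#\alpha'$ close to $\beta_T$.
5. Reverse the shrinking of $\beta$.

All stages other than the third have total $S$ at most $C\eta$. The $L^1$ errors in stages 2 and 4 can be made arbitrarily small, and pushforwards do not increase them. By (2.3), their effect on the length is also arbitrarily small. ∎
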